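# Finding Heavy Hitters from Noisy Examples by Lazy Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We observe samples from an arbitrary distribution on $\{0,1\}^n$, with every bit corrupted independently, and want a short list containing all strings of probability at least $\tau$. Under bit flips, the best known algorithm for this problem takes quasi-polynomial time (Batman et al., 2013). We give an algorithm that runs in time $\mathrm{poly}(n,1/\tau)$ at every fixed noise level, and we show that its exponent has the optimal order of growth in the noise. We also determine how short the list can be. With $m$ samples, where $m$ exceeds a polynomial threshold, and in sufficiently high dimension, the optimal list size is
$$\Theta\left(\frac1\tau+\frac{\sigma^2}{\tau^2\ln^3 m}\right).$$
Here $\sigma^2$ is the variance of a debiased bit, and the constants are universal. This size is attained in time polynomial in $n$ and $m$. No assumption is made on the support of the distribution.

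## 1 Introduction

Many datasets are only available after each attribute has been perturbed. The perturbation may come from the measurement process, or it may be added on purpose, as in randomized response (Warner, 1965). A basic unsupervised task is to find the records that are frequent in the underlying population. This is difficult for long records, since even a very frequent record is almost never observed intact.

*Population recovery* (Dvir et al., 2012; Wigderson & Yehudayoff, 2012) formalizes this task, and it has two versions. *Estimation* asks for the probability of each string up to an additive error. *Enumeration* asks for a list containing every *heavy hitter*, that is, every string of probability at least $\tau$.

Under bit flips, estimation takes polynomial time when the support has polynomial size (De et al., 2016). That assumption excludes any population with a long tail of rare records. Without it, estimation to a small fixed accuracy needs $\exp(\Omega(n^{1/3}))$ samples (Polyanskiy et al., 2017; De et al., 2020).

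This lower bound does not apply to enumeration. For arbitrary distributions, Batman et al. (2013) enumerate heavy hitters in polynomial time under erasures, but only in quasi-polynomial time under bit flips. To our knowledge, it has remained open whether polynomial time is possible under bit flips, and how many false positives the list must contain.

**Contributions.** We answer both questions. Our algorithms use the fact that, among sufficiently many candidates, some candidate can be certified to be rare, even when its probability cannot be estimated. The certificates come from a decision tree that skips most of its unbalanced queries.

- We enumerate the heavy hitters of an arbitrary distribution in time $\tilde O(n^2)\cdot(1/\tau)^{O(\log(2+\sigma))}$, with a number of samples logarithmic in $n$. The algorithm works under any independent unbiased noise of variance at most $\sigma^2$ (Section 4).
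- We reduce the list size to $O(1/\tau+\sigma^2/(\tau^2\ln^3m))$ when $m$ samples are available (Section 5).
- We prove that this list size and the exponent $\log\sigma$ are optimal up to universal constants, under both bit flips and Gaussian noise of variance at least one. The lower bounds are information-theoretic (Section 6).

### 1.1 Related Work

**Estimation with Small Support.** For support size $k$ and fixed noise, Wigderson & Yehudayoff (2012) obtain complexity $k^{O(\log k)}$. Lovett & Zhang (2015) improve this to $k^{O(\log\log k)}$, and De et al. (2016) to $\mathrm{poly}(k)$. We use two ideas from this literature: describing a candidate by a few minority coordinates (Wigderson & Yehudayoff, 2012), and attenuating a conjunction to make it easier to estimate (De et al., 2016). Their guarantees depend on $k$. Ours must hold when all $2^n$ strings have positive probability.

**Estimation with Arbitrary Support.** Moitra & Saks (2013) solve the erasure case in polynomial time. Polyanskiy et al. (2017) and De et al. (2020) determine the sample complexity under both types of noise, up to polynomial factors, through extremal problems for polynomials. Their lower bounds compare two distributions, which a list can handle by including both answers. We need many distributions, with different heavy hitters, that are all close to one reference distribution after noise.

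**Enumeration.** The closest work is Batman et al. (2013). Besides the two algorithms above, they rule out polynomial time when the erasure probability tends to one. Like them and Dvir et al. (2012), we extend and prune prefixes in the manner of Goldreich & Levin (1989). The new part of our algorithm is the pruning rule. List-decodable learning (Charikar et al., 2017) tolerates adversarial data, but returns approximate parameters. Private heavy-hitter protocols (Bassily & Smith, 2015) choose how records are encoded, which our learner cannot do.

**Inverting Noise.** Dufraiche et al. (2026) invert randomized response and Gaussian smoothing to estimate nonlinear functions without bias, and compute the resulting variance. We use the product case of this principle, which we prove as Lemma 3.2.

## 2 Noise Setting and Notations

**Notations.** Let $\pi$ be an unknown distribution on $\{0,1\}^n$, let $X\sim\pi$, and let $0<\tau\le1/2$. A string $u$ is *heavy* if $\pi(u)\ge\tau$. A function of $j\le n$ variables is applied to the first $j$ coordinates of its argument. For a univariate polynomial, $\|\cdot\|_1$ is the sum of the absolute values of its coefficients. Running times count operations on real numbers, including roots and exponentials. Constants in $O$, $\Omega$ and $\Theta$ are universal unless stated otherwise.

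**Noise.** The learner receives independent copies of a vector $Z\in\mathbb R^n$ satisfying the following assumption, for a known $\sigma>0$.

**Assumption 2.1** (Independent unbiased noise). Given $X=x$, the coordinates of $Z$ are independent, with $\mathbb E[Z_i\mid x]=x_i$ and $\mathrm{Var}(Z_i\mid x)\le\sigma^2$.

The law of the noise may otherwise be unknown. For lower bounds, we consider *channels*, in which $Z_i$ has law $P_{x_i}$ for two fixed laws $P_0,P_1$. We then write $\kappa^2=\chi^2(P_1\|P_0)$.

**Example 1** (Bit flips). Let $0<\mu<1$, and obtain $Y$ by flipping each bit of $X$ with probability $(1-\mu)/2$. Observing $Y_i$ is equivalent to observing $Z_i=(Y_i-\frac{1-\mu}2)/\mu$. Here
$$\sigma^2=\frac{1-\mu^2}{4\mu^2},\qquad \kappa^2=\frac1{\sigma^2}.$$

**Example 2** (Gaussian noise). If $Z=X+\mathcal N(0,\sigma^2I_n)$, then $\kappa^2=e^{1/\sigma^2}-1$. This is at most $2/\sigma^2$ when $\sigma\ge1$.

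**Definition 2.2** (Enumerator). An *$(m,L)$-enumerator* uses at most $m$ samples and outputs at most $L$ strings. For every $\pi$, its output must contain all heavy strings with probability at least $1-\delta$. Unless specified, $\delta=1/3$.

## 3 Enumeration as Elimination

If $G\ge0$ on the cube and $G(u)=1$, then $\pi(u)\le\mathbb E[G(X)]$. A small value of this expectation therefore eliminates $u$. We first describe functions whose expectations can be estimated from noisy data, and then reduce enumeration to the construction of suitable families of such functions. The proofs are in Appendix A.

### 3.1 Damped Products: a Tool for Noisy Coordinates

**Definition 3.1** (Damped product). For $u\in\{0,1\}^j$ and coefficients $a\in[0,1]^j$, let
$$\Phi_{u,a}(z)=\prod_{i=1}^j\big(1-a_i\Delta_i(z)\big),\qquad \Delta_i(z)=\begin{cases}z_i&\text{if }u_i=0,\\1-z_i&\text{if }u_i=1.\end{cases}$$

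A coefficient $a_i=1$ requires agreement with $u$ at coordinate $i$. A smaller coefficient only penalizes disagreement.

**Lemma 3.2** (Mean and second moment). *Under Assumption 2.1,*
$$\mathbb E[\Phi_{u,a}(Z)\mid x]=\Phi_{u,a}(x),\qquad \mathbb E[\Phi_{u,a}(Z)^2\mid x]\le\prod_i(1+\sigma^2a_i^2).$$

### 3.2 Screens: a Tool for Pruning

**Definition 3.3** (Screen). A *$(\rho,V)$-screen* for $\mathcal C\subseteq\{0,1\}^j$ consists of a nonempty set $U\subseteq\mathcal C$, a probability vector $(\lambda_u)_{u\in U}$, and linear combinations $(G_u)_{u\in U}$ of damped products. For every Boolean $x$, they must satisfy:

1. $G_u(x)\ge0$ and $G_u(u)=1$ for all $u\in U$;
2. $\sum_{u\in U}\lambda_uG_u(x)\le\rho$;
3. $\mathbb E[G_u(Z)^2\mid x]\le V$ for all $u\in U$.

The second condition holds on the whole cube, including strings outside $\mathcal C$. This is why we need no assumption on the support of $\pi$.

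> **Algorithm 1: Enumeration by screening**
>
> **Input:** noisy samples, an integer $K\ge2$, and a rule that builds screens.
>
> Let $\mathcal L$ contain only the empty string.
>
> For $j=1,\dots,n$:
> 1. Replace each $u\in\mathcal L$ by its extensions $u0$ and $u1$.
> 2. While $|\mathcal L|\ge K$, build a screen for any $K$ members of $\mathcal L$. Estimate each $\mathbb E[G_u(Z)]$ by a median of means, and delete a string $u\in U$ with the smallest estimate.
>
> **Output:** $\mathcal L$.

**Proposition 3.4** (Screens give enumerators). *Suppose that the rule returns a $(\tau/2,V)$-screen for every set of $K$ strings of a common length at most $n$. Suppose also that all polynomials it can return belong to a fixed family of size at most $M$. Then Algorithm 1 is an $(m,K-1)$-enumerator with*
$$m=\lceil64V/\tau^2\rceil\,\lceil8\ln(M/\delta)\rceil.$$

**Example 3** (Unit vectors). Let $\mathcal C=\{e_1,\dots,e_K\}$. The indicators of these strings give $\rho=1/K$, but their second moments can be exponential in $K$. The functions $x_i$ have small second moments, but give $\rho=1$. Consider instead
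$$G_i(x)=x_i\prod_{j<i}(1-ax_j),\qquad a=K^{-1/2}.$$
Summing a geometric series gives $\sum_iG_i\le1/a$. We obtain $\rho=K^{-1/2}$ with $V=(1+\sigma^2)e^{\sigma^2}$, which does not depend on $K$.

## 4 Enumeration in Polynomial Time

We now extend Example 3 to arbitrary sets of candidates.

**Definition 4.1** (Lazy decision tree). Consider a binary tree whose leaves are distinct strings, forming a set $U$. Each internal node $v$ has a coordinate $i_v$, a bit $b_v$, a *query probability* $a_v\in(0,1]$, and two children, called *minority* and *majority*. At coordinate $i_v$, all leaves below the minority child have bit $b_v$, and all leaves below the majority child have bit $1-b_v$.

On input $x$, a walk starts at the root. At $v$, it reads $x_{i_v}$ with probability $a_v$. It moves to the minority child if it reads $b_v$. In all other cases it moves to the majority child.

Let $\ell_v$ be the affine function of coordinate $i_v$ that equals $\mathbf 1[x_{i_v}=b_v]$ on the cube. Let $\mathrm{Min}(u)$ and $\mathrm{Maj}(u)$ be the sets of nodes at which the path to $u$ takes the minority and the majority child, respectively. Define
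$$G_u=\prod_{v\in\mathrm{Min}(u)}\ell_v\prod_{v\in\mathrm{Maj}(u)}(1-a_v\ell_v),\qquad w_u=\prod_{v\in\mathrm{Min}(u)}a_v.\tag{1}$$

**Lemma 4.2** (Partition of unity). *Each $G_u$ is a damped product centered at $u$. Its coefficient at $i_v$ is $1$ for $v\in\mathrm{Min}(u)$ and $a_v$ for $v\in\mathrm{Maj}(u)$, and its other coefficients are zero. Moreover, $\sum_uw_uG_u(x)=1$ for every Boolean $x$.*

A lazy tree thus gives a screen with $\rho=1/\sum_uw_u$. A small query probability enters the weights linearly, but enters the second moment quadratically. This difference yields our first main result.

**Theorem 4.3** (Polynomial-time enumeration). *Under Assumption 2.1, there is an enumerator with list size $(1/\tau)^{O(\log(2+\sigma))}$ that uses*
$$m=(1/\tau)^{O(\log(2+\sigma))}\ln(2n/\delta)$$
*samples and $(1/\tau)^{O(\log(2+\sigma))}\,n^2\ln(2n/\delta)$ operations.*

*Sketch of proof.* We split the candidates recursively. At a reasonably balanced split, we always query, and we keep the same small fraction of the candidates on each side. At a split with a small minority fraction $q$, we query with probability $q^{1-1/B}$, where $B=\Theta(\log(2+\sigma))$. The total weight is at least $K^{1/B}$. Each path has only $O(\log(1/\tau))$ coefficients equal to one, and the other coefficients have a small sum of squares. Appendix B contains the full argument. ∎

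## 5 List Size Reduction

To shorten the list, we keep all $K$ candidates as leaves. Split each set of at least two strings on its first nonconstant coordinate, and let the smaller part be the minority child, breaking ties by a fixed rule. Write $s_v$ for the number of leaves below $v$, and $k_v\le s_v/2$ for the number below its minority child. Set
$$a_v=\sqrt{k_v/s_v},\qquad d_u(x)=\sum_{v\in\mathrm{Maj}(u)}\sqrt{k_v}\,\ell_v(x).\tag{2}$$
The quantity $d_u(x)$ is a weighted count of disagreements between $x$ and $u$. The next lemma bounds the total contribution of the candidates for which it is small.

**Lemma 5.1** (Linear growth). *For this tree, every Boolean $x$ and every $t\ge0$,*
$$\sum_uG_u(x)\le\sqrt K,\qquad \sum_{u:\,d_u(x)\le t}G_u(x)\le1+t.$$

The second bound does not involve $K$. We can therefore improve the screen by multiplying $G_u$ by a function that decays quickly in $d_u$.

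**Theorem 5.2** (Short lists). *Under Assumption 2.1, let $D\ge1$ be an integer and set*
$$K=\left\lceil\max\left\{\frac4\tau,\ \frac{256\,\sigma^2}{\tau^2D^3}\right\}\right\rceil.$$
*There is an $(m,K-1)$-enumerator with*
$$m=O\Big(e^{13D}K^{4\sigma^2}\tau^{-2}\big(K\ln(nK)+\ln(1/\delta)\big)\Big)$$
*that uses $O(K^3(n^2+nmD))$ operations.*

*Sketch of proof.* We use $G_u\cdot\psi(e^{-\gamma d_u})$, where $\psi$ is a nonnegative polynomial of degree $2D$ concentrated within $O(D^{-2})$ of $1$. This is the quadratic gain from Chebyshev polynomials that is familiar from the approximation of conjunctions (Nisan & Szegedy, 1994). Each monomial of $\psi$ gives a damped product. Taking $\gamma=1/(\sigma\sqrt{DK})$ keeps the second moment below $e^{O(D)}K^{O(\sigma^2)}$. By Lemma 5.1, the new functions sum to at most $1+4\sigma\sqrt{K/D^3}$. See Appendix C. ∎

For fixed $\sigma$, the choice $D=\lceil\ln(1/\tau)\rceil$ gives a list of size $O_\sigma(\tau^{-2}\ln^{-3}(1/\tau))$ in polynomial time.

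## 6 Lower Bounds

There are at most $1/\tau$ heavy strings, so one might expect a list of comparable size. The next theorem rules this out for polynomial sample sizes.

**Theorem 6.1** (List size). *Consider a channel with $0<\kappa<\infty$. Let $D=\lceil\ln(6m)\rceil$ and assume $4\tau D^2\le1$. Every $(m,L)$-enumerator satisfies*
$$L\ge\frac12\min\left\{n,\ \left\lfloor\frac1{322\,\kappa^2\tau^2D^3}\right\rfloor\right\}.$$

**Theorem 6.2** (Dependence on the noise). *Consider a channel with $0<\kappa\le1/8$. Let $\tau\le1/22$ and $n\ge\kappa^{-1}\ln(1/\tau)$. Every $(m,L)$-enumerator satisfies*
$$m+L\ge\tfrac16\,(1/\tau)^{\ln(1/\kappa)/25}.$$

*Sketch of proof.* Both proofs start from a mixture of product distributions with different densities of ones. We plant an atom at a sparse string and compensate by changing the mixture on the strings that contain all its ones. The compensation cancels all low-order terms of the noisy density. The enumerator cannot tell which atom was planted, so it must list most of the possibilities. Appendix D gives the details. ∎

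Since $m+L$ bounds the running time from below, the exponent in Theorem 4.3 has the optimal order for Examples 1 and 2 as $\sigma$ grows. The hard instances have dimension $O(\sigma\ln(1/\tau))$, so a factor $\mathrm{poly}(n)$ cannot absorb this bound as $\tau\to0$.

Theorems 5.2 and 6.1 together determine the optimal list size.

**Theorem 6.3** (Optimal list size). *There is a universal constant $C$ with the following property. Consider bit flips with any $0<\mu<1$, or Gaussian noise with $\sigma\ge1$. Suppose that*
$$n\ge\tau^{-2},\qquad \ln m\ge C\big((1+\sigma^2)\ln(1/\tau)+\ln\ln n\big).$$
*Then the smallest $L$ for which an $(m,L)$-enumerator exists is*
$$\Theta\left(\frac1\tau+\frac{\sigma^2}{\tau^2\ln^3m}\right).$$
*The upper bound is attained in $\mathrm{poly}(n,m)$ operations.*

For example, at a fixed flip probability and with $n=\lceil\tau^{-2}\rceil$, the sample complexity of producing a list of size $4/\tau$ is $\exp(\Theta_\mu(\tau^{-1/3}))$ as $\tau\to0$.

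## 7 Conclusion

The heavy hitters of an arbitrary distribution can be enumerated in polynomial time at every fixed noise level, although estimating their probabilities needs $\exp(\Omega(n^{1/3}))$ samples. With polynomially many samples, the list must in general be nearly quadratic in $1/\tau$, and we have determined its optimal size up to constants. For large $\sigma$, we have not determined the optimal list size between the sample size of Theorem 4.3 and the threshold of Theorem 6.3. The leading constant in the exponent of the running time also remains open.

## Impact Statement

This work is theoretical. It shows that independent perturbation of attributes does not prevent frequent records from being listed efficiently. This is useful for analyzing noisy data, and it should be taken into account when such perturbation is meant to conceal records shared by many people.

## A Elimination Proofs

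### A.1 Damped Products – Proof of Lemma 3.2

Given $X=x$, the factors $1-a_i\Delta_i(Z)$ are independent. Factor $i$ has mean $1-a_i\Delta_i(x)\in[0,1]$ and variance at most $a_i^2\sigma^2$. Its second moment is thus at most $1+a_i^2\sigma^2$. Multiplying over $i$ proves both claims. ∎

### A.2 Correctness of Algorithm 1 – Proof of Proposition 3.4

Split the samples into $g=\lceil8\ln(M/\delta)\rceil$ groups of size $\lceil64V/\tau^2\rceil$. Fix a polynomial $G$ that the rule can return. By Lemma 3.2 and linearity, $\mathbb E[G(Z)]=\mathbb E[G(X)]$.

By Chebyshev's inequality, a group mean has error at least $\tau/4$ with probability at most $1/4$. By Hoeffding's inequality, this happens in at least half of the groups with probability at most $e^{-g/8}\le\delta/M$. Hence, with probability at least $1-\delta$, the median has error less than $\tau/4$ for every such $G$ simultaneously. This covers the adaptive choices of the algorithm. We work on this event.

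Consider a deletion step. Taking expectations in condition 2 of Definition 3.3 shows that some $u\in U$ has $\mathbb E[G_u(X)]\le\tau/2$. The smallest estimate is therefore less than $3\tau/4$. If $u\in U$ is a prefix of a heavy string, condition 1 gives $\mathbb E[G_u(X)]\ge\tau$, so its estimate exceeds $3\tau/4$. Such a prefix is never deleted.

By induction on $j$, the output contains every heavy string. Its size is always at most $K-1$. ∎

## B Lazy Decision Trees

### B.1 Partition of Unity – Proof of Lemma 4.2

Coordinate $i_v$ is constant on the leaves below either child of $v$, so no descendant of $v$ can split on it. The coordinates along a path are therefore distinct.

For $v\in\mathrm{Min}(u)$, the bit of $u$ at $i_v$ is $b_v$, so $\ell_v=1-\Delta_{i_v}$. For $v\in\mathrm{Maj}(u)$, we have $\ell_v=\Delta_{i_v}$. This identifies (1) as the stated damped product.

At $v$, the walk moves to the minority child with probability $a_v\ell_v(x)$, and to the majority child with probability $1-a_v\ell_v(x)$. It thus ends at $u$ with probability $w_uG_u(x)$. These probabilities sum to one. ∎

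### B.2 Polynomial-Time Enumeration – Proof of Theorem 4.3

Set
$$h=\lceil\log_2(2/\tau)\rceil,\qquad B=4+\lceil2\log_2(1+\sigma^2)\rceil,\qquad K=2^{Bh}.$$

**Building the Tree.** Each node $v$ receives a set of $s_v$ candidates, and the root receives all $K$. If $s_v=1$, the node is a leaf. Otherwise, split its set on the first nonconstant coordinate. The smaller part, of size $k_v$, is the minority part, with ties broken by a fixed rule. Put $q_v=k_v/s_v$.

- If $q_v\ge2^{-B}$, call $v$ *balanced*. Set $a_v=1$, and give each child the lexicographically first $\lceil2^{-B}s_v\rceil$ strings of its part. Both parts have at least this size.
- If $q_v<2^{-B}$, call $v$ *unbalanced*. Set $a_v=q_v^{1-1/B}$, and give each child its whole part.

The sets are nonempty and shrink strictly, so this defines a lazy decision tree of depth less than $K$.

**Bounding the Total Weight.** Let $W(v)$ be the sum of the leaf weights in (1), computed for the subtree rooted at $v$. Then $W=1$ at a leaf, and
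$$W(v)=a_vW(\text{minority child})+W(\text{majority child}).$$
We show by induction that $W(v)\ge s_v^{1/B}$. At a balanced node,
$$W(v)\ge2\,(2^{-B}s_v)^{1/B}=s_v^{1/B}.$$
At an unbalanced node,
$$W(v)\ge q_v^{1-1/B}(q_vs_v)^{1/B}+\big((1-q_v)s_v\big)^{1/B}=s_v^{1/B}\big(q_v+(1-q_v)^{1/B}\big)\ge s_v^{1/B}.$$
The weight $W$ of the root is thus at least $2^h\ge2/\tau$. With $\lambda_u=w_u/W$, Lemma 4.2 gives $\sum_u\lambda_uG_u=1/W\le\tau/2$.

**Bounding the Second Moment.** Fix a leaf $u$. Call an edge of its path *lazy* if it leads from an unbalanced node to the majority child, and *full* otherwise. Full edges have coefficient one in $G_u$.

A full edge reduces the set size from $s$ to at most $\lceil2^{-B}s\rceil$. For $j\ge1$, it therefore turns a size at most $2^{Bj}$ into a size at most $2^{B(j-1)}$. Hence the path has at most $h$ full edges.

A lazy edge multiplies the size by $1-q_v\le e^{-q_v}$. The size goes from $K$ to $1$, so $\sum_{\text{lazy}}q_v\le\ln K$. On a lazy edge we also have $a_v^2=q_v\,q_v^{1-2/B}\le2^{2-B}q_v$. Consequently,
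$$\sigma^2\sum_{\text{lazy}}a_v^2\le\sigma^2\,2^{2-B}Bh\ln2\le h\ln2.$$
The last step uses $B\le2^{B/2}$, valid for $B\ge4$, and $2^{B/2}\ge4(1+\sigma^2)$. By Lemma 3.2, we have a $(\tau/2,V)$-screen with $V=(2(1+\sigma^2))^h$.

**Counting Polynomials and Operations.** The polynomial $G_u$ is determined by listing, for each node on its path, the tuple $(i_v,b_v,s_v,k_v)$ and the child taken. We may thus take
$$M=(4nK^2+1)^K,\qquad \ln M=O(K\ln(nK)).\tag{3}$$
There are at most $nK$ deletions. Each needs $O(nK^2)$ operations to build the tree and $O(mK^2)$ to compute the estimates. Both $K$ and $V$ are $(1/\tau)^{O(\log(2+\sigma))}$, so Proposition 3.4 proves the theorem. ∎

*Remark B.1.* Rounding each $a_v$ up to a power of two preserves the lower bound on $W$, and replaces $V$ by $(16(1+\sigma^2))^h$. For bit flips with rational $\mu$, this algorithm therefore needs only rational arithmetic.

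## C List Size Reduction Proofs

### C.1 Linear Growth – Proof of Lemma 5.1

Along the path to a leaf, the ratios of child size to parent size multiply to $1/K$. By (2), $w_u^2$ is the product of these ratios over the minority edges only. All ratios are at most one, so $w_u\ge K^{-1/2}$. Lemma 4.2 now gives $\sum_uG_u(x)\le\sqrt K$. The same argument applies to any subtree, with $K$ replaced by its number of leaves.

We prove the second inequality by induction on the tree, for all $t\ge0$ at once. For a single leaf, the sum is one. Otherwise, let $v$ be the root. There are three cases.

1. If $\ell_v(x)=0$, then $G_u(x)=0$ on the minority side. On the majority side, $G_u(x)$ and $d_u(x)$ equal their values in that subtree. The induction hypothesis applies.
2. If $\ell_v(x)=1$ and $t<\sqrt{k_v}$, then $d_u(x)>t$ on the majority side. On the minority side, both quantities equal their values in that subtree. The induction hypothesis applies again.
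3. If $\ell_v(x)=1$ and $t\ge\sqrt{k_v}$, the minority side contributes at most $\sqrt{k_v}$, by the first inequality. On the majority side, the root adds $\sqrt{k_v}$ to $d_u(x)$ and multiplies $G_u(x)$ by $1-a_v\le1$. By induction, that side contributes at most $1+t-\sqrt{k_v}$.

In each case the total is at most $1+t$. ∎

### C.2 A Concentrated Polynomial

**Lemma C.1.** *For every integer $D\ge1$, there is a polynomial $\psi$ of degree at most $2D$ such that $\psi(1)=1$, $\|\psi\|_1\le9^D$, and*
$$0\le\psi(e^{-y})\le\min\left\{1,\frac4{D^4y^2}\right\}\qquad\text{for all }y>0.$$

*Proof.* Let $T_j$ be the Chebyshev polynomials, and put
$$\varphi(z)=\frac1{D^2}\Big(D+2\sum_{j=1}^{D-1}(D-j)T_j(z)\Big).$$
The Fejér kernel identity states that
$$\varphi(\cos\omega)=\left(\frac{\sin(D\omega/2)}{D\sin(\omega/2)}\right)^2.$$
Thus $\varphi(1)=1$, and $0\le\varphi(z)\le\min\{1,\,2/(D^2(1-z))\}$ on $[0,1)$.

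The recurrence $T_{j+1}=2zT_j-T_{j-1}$ gives $\|T_j\|_1\le3^j$. Since $\varphi$ is a convex combination of $T_0,\dots,T_{D-1}$, we have $\|\varphi\|_1\le3^D$.

Take $\psi(z)=(z\varphi(z))^2$. The norm $\|\cdot\|_1$ is submultiplicative, so $\|\psi\|_1\le9^D$. Finally,
$$e^{-y}\varphi(e^{-y})\le\frac2{D^2(e^y-1)}\le\frac2{D^2y}.\qquad∎$$

### C.3 Short Lists – Proof of Theorem 5.2

Use the tree of Section 5. Write $\psi(z)=\sum_{j=0}^{2D}\psi_jz^j$, and set $\gamma=1/(\sigma\sqrt{DK})$.

**Building the Screen.** For $0\le j\le2D$, let $G_{u,j}$ be the damped product in (1) with each majority coefficient $a_v$ replaced by
$$a_{v,j}=1-(1-a_v)e^{-j\gamma\sqrt{k_v}}\in[0,1].$$
For $\ell\in\{0,1\}$, we have $1-a_{v,j}\ell=(1-a_v\ell)\,e^{-j\gamma\sqrt{k_v}\,\ell}$. Hence $H_u=\sum_j\psi_jG_{u,j}$ satisfies, on the cube,
$$H_u(x)=G_u(x)\,\psi\big(e^{-\gamma d_u(x)}\big).$$
In particular $H_u\ge0$ there. Since $d_u(u)=0$, we also have $H_u(u)=1$.

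**Bounding the Sum.** Put $R=2/(D^2\gamma)=2\sigma\sqrt{K/D^3}$. By Lemma C.1, for all $d\ge0$,
$$\psi(e^{-\gamma d})\le\min\{1,R^2/d^2\}=\int_R^\infty\mathbf 1[d\le t]\,\frac{2R^2}{t^3}\,dt.$$
Apply this with $d=d_u(x)$, multiply by $G_u(x)$, and sum over $u$. Lemma 5.1 gives
$$\sum_uH_u(x)\le\int_R^\infty(1+t)\,\frac{2R^2}{t^3}\,dt=1+2R.$$
With $\lambda_u=1/K$, the choice of $K$ yields
$$\sum_u\lambda_uH_u(x)\le\frac1K+\frac{4\sigma}{\sqrt{KD^3}}\le\frac\tau4+\frac\tau4.$$

**Bounding the Second Moment.** Every path satisfies
$$|\mathrm{Min}(u)|\le\log_2K,\qquad\sum_{v\in\mathrm{Maj}(u)}a_v^2\le\ln K,\qquad\sum_{v\in\mathrm{Maj}(u)}k_v\le K.$$
The first bound holds because a minority edge at least halves the size. The second holds because a majority edge multiplies the size by $1-a_v^2\le e^{-a_v^2}$. The third holds because the minority subtrees that branch off the path are disjoint.

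Since $a_{v,j}\le a_v+2D\gamma\sqrt{k_v}$, we obtain
$$\sigma^2\sum_{v\in\mathrm{Maj}(u)}a_{v,j}^2\le2\sigma^2\ln K+8\sigma^2D^2\gamma^2K=2\sigma^2\ln K+8D.$$
Lemma 3.2 then gives
$$\mathbb E[G_{u,j}(Z)^2\mid x]\le(1+\sigma^2)^{\log_2K}K^{2\sigma^2}e^{8D}\le K^{4\sigma^2}e^{8D}.$$
By the triangle inequality in $L^2$,
$$\mathbb E[H_u(Z)^2\mid x]\le\|\psi\|_1^2\,K^{4\sigma^2}e^{8D}\le e^{13D}K^{4\sigma^2}.$$

**Applying the Reduction.** We have built a $(\tau/2,\,e^{13D}K^{4\sigma^2})$-screen. Each $H_u$ is determined by the same path data as in Appendix B.2, so (3) still applies. Proposition 3.4 gives the sample bound. There are at most $nK$ deletions, and each costs $O(nK^2+mDK^2)$ operations. ∎

## D Lower Bound Proofs

### D.1 Planting an Atom

**Lemma D.1.** *Let $1\le r\le N\le n$ and $D\ge1$ be integers. Let $q_1,\dots,q_D\in(0,1]$ have maximum $q_*$, and let $c_1,\dots,c_D$ be real numbers such that*
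$$\sum_jc_jq_j^t=\mathbf 1[t=0]\quad(t=0,\dots,D-1),\qquad\Gamma:=\sum_j|c_j|q_j^{-r}\le\frac1\tau.\tag{4}$$
*Suppose that $\theta:=eN\kappa^2q_*^2/D\le1/2$ and $m\theta^{D/2}\le1/6$. Then every $(m,L)$-enumerator has $L\ge\frac12\binom Nr$.*

*Proof.* We fix the last $n-N$ bits to zero and omit them. For $I\subseteq[N]$, let $\beta_q^I$ be the law of independent Bernoulli$(q)$ bits indexed by $I$.

**The Distributions.** Define the reference distribution
$$\nu=\frac1\Gamma\sum_j|c_j|\,q_j^{-r}\,\beta_{q_j}^{[N]}.$$
For each $S\subseteq[N]$ of size $r$, define
$$\pi_S=\nu+\tau\,\beta_1^S\otimes\Big(\beta_0^{S^c}-\sum_jc_j\beta_{q_j}^{S^c}\Big).$$
Its total mass is one, since $\sum_jc_j=1$. The pointwise inequality $\beta_q^{[N]}\ge q^r\beta_1^S\otimes\beta_q^{S^c}$ and (4) give
$$\nu\ge\tau\sum_j|c_j|\,\beta_1^S\otimes\beta_{q_j}^{S^c}.$$
Hence $\pi_S\ge\tau\,\beta_1^S\otimes\beta_0^{S^c}$. So $\pi_S$ is a probability distribution under which the indicator vector $\mathbf 1_S$ is heavy.

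**Their Distance after Noise.** Let $\xi=dP_1/dP_0-1$. Under $P_0$, it has mean zero and variance $\kappa^2$. A noisy Bernoulli$(q)$ bit has density $1+q\xi$ with respect to $P_0$.

The difference between the noisy laws of $\pi_S$ and $\nu$ is therefore $\tau\,P_1^{\otimes S}\otimes(f\cdot P_0^{\otimes S^c})$, where
$$f(z)=1-\sum_jc_j\prod_{i\in S^c}\big(1+q_j\xi(z_i)\big)=-\sum_{I\subseteq S^c,\ |I|\ge D}\Big(\sum_jc_jq_j^{|I|}\Big)\prod_{i\in I}\xi(z_i).$$
The second equality uses (4). The products indexed by $I$ are orthogonal under $P_0^{\otimes S^c}$, with squared norms $\kappa^{2|I|}$. Also $\tau\sum_j|c_j|\le\tau\Gamma\le1$, and $\binom Nt\le(eN/D)^t$ for $t\ge D$. Thus
$$\tau^2\,\mathbb E[f^2]\le\sum_{t\ge D}\binom Nt(\kappa q_*)^{2t}\le\sum_{t\ge D}\theta^t\le2\theta^D.$$
The total variation distance for one sample is $\frac\tau2\mathbb E|f|\le\theta^{D/2}$. For $m$ samples, it is at most $m\theta^{D/2}\le1/6$.

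**The List Size.** Under $\pi_S$, the list contains $\mathbf 1_S$ with probability at least $2/3$. Under $\nu$, it therefore contains $\mathbf 1_S$ with probability at least $1/2$. Summing over $S$, its expected size under $\nu$ is at least $\frac12\binom Nr$. ∎

### D.2 List Size – Proof of Theorem 6.1

We place the nodes at squares, as in the dual polynomial for OR of Špalek (2008). For $1\le j\le D$, let
$$q_j=4\tau j^2,\qquad c_j=2(-1)^{j+1}\binom{2D}{D+j}\Big/\binom{2D}D.$$
By assumption, $q_*=4\tau D^2\le1$. A finite difference of order $2D$ vanishes on polynomials of smaller degree. With $0^0=1$, this gives
$$\sum_{j=-D}^D(-1)^j\binom{2D}{D+j}j^{2t}=0\qquad(0\le t<D),$$
which is the first condition in (4). Take $r=1$. Since $|c_j|\le2$,
$$\Gamma\le\frac1{2\tau}\sum_{j\ge1}j^{-2}\le\frac1\tau.$$

Let $N$ be the minimum in the statement of the theorem. If $N=0$, there is nothing to prove. Otherwise, since $16e^3<322$,
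$$\theta=16e\,N\kappa^2\tau^2D^3\le e^{-2}.$$
Hence $m\theta^{D/2}\le me^{-D}\le1/6$, and Lemma D.1 gives $L\ge N/2$. ∎

### D.3 Dependence on the Noise – Proof of Theorem 6.2

Take
$$r=D=\lfloor\log_{22}(1/\tau)\rfloor\ge1,\qquad N=D\lfloor1/\kappa\rfloor\le n,\qquad q_j=\frac{D+j}{2D}.$$
Let $c_j=\prod_{i\ne j}q_i/(q_i-q_j)$ be the Lagrange coefficients for evaluation at zero. They satisfy the first condition in (4), and
$$\sum_j|c_j|\le\sum_{j=1}^D\frac{(2D)^{D-1}}{(j-1)!\,(D-j)!}=\frac{4^{D-1}D^D}{D!}\le(4e)^D.$$
As $q_j\ge1/2$, we get $\Gamma\le(8e)^D\le22^D\le1/\tau$. Since $\kappa\le1/8$, we also have $\theta\le e\kappa\le\sqrt\kappa\le1/2$.

By Lemma D.1, either $m>\kappa^{-D/4}/6$, or
$$L\ge\frac12\binom ND\ge\frac12\lfloor1/\kappa\rfloor^D\ge\frac12\kappa^{-D/2}.$$
In both cases $m+L\ge\kappa^{-D/4}/6$. The claim follows from $D\ge\ln(1/\tau)/(2\ln22)$ and $8\ln22<25$. ∎

### D.4 Optimal List Size – Proof of Theorem 6.3

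Write $A=\sigma^2/(\tau^2\ln^3m)$. For $C$ large enough, the hypothesis implies $\ln m\ge52(1+\sigma^2)$.

**Upper Bound.** Apply Theorem 5.2 with $D=\lfloor(\ln m)/26\rfloor$. Then $D\ge(\ln m)/52\ge1+\sigma^2$. It follows that $K=O(1/\tau+A)$ and $K\le\lceil256/\tau^2\rceil\le\tau^{-11}$.

In the sample bound, $e^{13D}\le\sqrt m$. The remaining factor is at most $(1/\tau)^{O(1+\sigma^2)}\ln n$, which is at most $\sqrt m$ when $C$ is large enough. So $m$ samples suffice. Since $K\le m$ and $D\le m$, the number of operations is $\mathrm{poly}(n,m)$.

**Lower Bound.** The uniform distribution on $\lfloor1/\tau\rfloor$ strings shows that $L\ge\lfloor1/\tau\rfloor\ge1/(2\tau)$. Now let $D=\lceil\ln(6m)\rceil\le2\ln m$.

If $4\tau D^2>1$, then $1/\tau<16\ln^2m$. Hence $A\le16\sigma^2/(\tau\ln m)\le1/\tau$, and the preceding bound suffices.

If $4\tau D^2\le1$, Theorem 6.1 applies. Both noise models have $\kappa^2\le2/\sigma^2$, and $A\le\tau^{-2}\le n$. Therefore $L\ge\frac12\lfloor A/5152\rfloor$. Together with $L\ge1/(2\tau)$, this gives $L=\Omega(1/\tau+A)$. ∎
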